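\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}[1]{\mathbf{1}\{#1\}}
\newcommand{\bg}{\mathrm{bg}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\Fb}{\overline{F}}

\begin{document}

\title{Short Proofs for the Age of Information\\ in the FCFS GI+M/GI+GI/1 Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stable first-come first-served queue shared by a tagged renewal stream with i.i.d.\ service times and an independent compound Poisson background stream. Inoue and Mandjes obtained the Laplace--Stieltjes transform of the tagged stream's stationary Age of Information (AoI), two-sided stochastic bounds on it, and, when the inter-generation times are new better than used in expectation (NBUE), explicit bounds on its mean. We give short, self-contained proofs of these three theorems. The main observation is that, when the background traffic is viewed from a packet's own generation time, the packet's delay is a pathwise non-increasing function of the preceding inter-generation time. Both stochastic bounds then follow by integrating an elementary inequality. The same proof shows that these two bounds hold for the stationary AoI under any independent stationary background traffic whose long-run load is constant and keeps the queue stable.
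\end{abstract}

\section{Introduction}\label{sec:intro}

A sensor sends time-stamped packets to a monitor through a server that also handles other traffic. The \emph{Age of Information} (AoI) at a given moment is the age of the freshest packet that the monitor has received. Inoue and Mandjes \cite{IM} studied the stationary AoI $A$ in the stable GI+M/GI+GI/1 queue. In this model the sensor's packets (the \emph{tagged stream}) are generated by a renewal process, and the background packets arrive according to an independent Poisson process. Each stream has its own i.i.d.\ service times, and service is first-come first-served (FCFS).

They expressed the Laplace--Stieltjes transform (LST) of $A$ through that of the stationary delay $D$ of a tagged packet \cite[Th.~2]{IM}. They also proved \cite[Th.~8]{IM} that, in the usual stochastic order,
\begin{equation}\label{eq:main}
D^-+\Gt\ \le_{\st}\ A\ \le_{\st}\ D+\Gt .
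\end{equation}
Here $D^-$ is the delay of a tagged packet that meets only background traffic, $\Gt$ is a residual inter-generation time, and the summands are independent. From \eqref{eq:main} they deduced explicit bounds on $\E[A]$ for NBUE inter-generation times \cite[Th.~9]{IM}. We reprove these three theorems with no additional assumptions.
\begin{itemize}
\item[$\circ$] Our main contribution is a direct proof of \eqref{eq:main}. It uses the supremum formula for the waiting time, the ergodic theorem, and the inequality $a+b-1\le ab$ for $a,b\in[0,1]$. It needs no monotonicity theorem for the transient M/GI/1 queue, no convex ordering, and no peak AoI. It also applies, under the stability condition, to any independent stationary background traffic with a constant long-run load.
\item[$\circ$] For Poisson background traffic, we obtain the LST of $A$ by conditioning once in the same representation. The gain here is more modest: separate computations for the peak AoI and the delay are no longer required.
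\item[$\circ$] For Poisson background traffic and NBUE inter-generation times, we derive the bounds on $\E[A]$ from one balance equation, without decomposing the delay. The upper bound comes out in the stronger form of a stochastic inequality.
\end{itemize}
The numerical algorithm of \cite{IM} for phase-type inter-generation times is not revisited.

Section~\ref{sec:literature} describes the existing proofs and the origin of our tools. Section~\ref{sec:model} sets up the model and proves two elementary lemmas. The LST is derived in Section~\ref{sec:exact} and the bounds in Section~\ref{sec:order}; the proof of \eqref{eq:main} does not depend on Section~\ref{sec:exact}. Section~\ref{sec:conc} concludes.

\section{Literature overview}\label{sec:literature}

The only earlier proof of \eqref{eq:main} that we know of is the one in \cite{IM}. For the upper bound, it chooses a particular initial workload and invokes a theorem of Ott \cite{Ott}, by which the workload decreases stochastically between tagged arrivals. Chebyshev's association inequality then shows that a waiting time and the preceding inter-generation time are negatively quadrant dependent. Results from \cite{Lehmann} and \cite{SS} turn this into a convex-order bound on the peak AoI. That bound is carried over to stationarity and inserted into the general AoI formula of \cite{IMTT}. The lower bound is proved separately, with an auxiliary AoI process. The bounds on the mean use, in addition, the Hooke--Ott decomposition of the delay (see \cite[Lemma~5]{IM}), the series for the mean GI/GI/1 waiting time, and another convex-order comparison.

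We keep one idea from that proof, namely the use of Chebyshev's inequality to obtain negative dependence. For a single source, negative correlation had already been used in \cite{IMTT} to bound the mean AoI. What we change is everything before and after this step. Lemma~\ref{lem:w} replaces Ott's theorem, and Lemma~\ref{lem:tail} leads from negative dependence straight to \eqref{eq:main}.

The tools behind these lemmas are known. The supremum formula is due to Reich \cite{Reich} and Loynes \cite{Loynes}; for stochastic ordering of reflected processes with stationary increments, see also \cite{KS}. Describing the tail of the AoI by the first packet generated after a given time goes back at least to Champati, Al-Zubaidy and Gross \cite[Lemma~2]{CAG}, for periodic sources. Cao \cite[Eq.~(20)]{Cao} uses the same description for slotted finite-buffer queues. In transform form, Lemma~\ref{lem:tail} is a rearrangement of the formula of \cite{IMTT}.

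The transient M/GI/1 equations in Lemma~\ref{lem:takacs} and their derivation are classical \cite{Takacs}. So is the use of the NBUE property to compare arrival averages with time averages, on which our proof of the mean bounds is modeled. See Miyazawa \cite{Miyazawa} for the GI/GI/1 queue and \cite{Niu,SZ,SN} for more general processes.

\section{Model, notation, and preliminaries}\label{sec:model}

For a non-negative random variable $Y$ we write $F_Y(x)=\Pr(Y\le x)$, $\Fb_Y=1-F_Y$, and $f_Y^*(s)=\E[e^{-sY}]$. The relation $Y\le_{\st}Y'$ means that $\Fb_Y\le\Fb_{Y'}$ everywhere. The server works at unit rate. For service rate $\mu$, as in \cite{IM}, replace $H$ and $H_{\bg}$ by $H/\mu$ and $H_{\bg}/\mu$ throughout.

\subsection{Input Streams}

Tagged packet $n\in\mathbb{Z}$ is generated at time $\alpha_n$ and has service time $H_n$, where $\alpha_0=0$ and $\alpha_n-\alpha_{n-1}=G_n$. The sequences $(G_n)$ and $(H_n)$ are independent, and consist of i.i.d.\ copies of non-negative variables $G$ and $H$. We assume $0<\E[G]<\infty$ and put $\lambda=1/\E[G]$ and $\rho=\lambda\E[H]$. The residual inter-generation time $\Gt$ has density $\lambda\Fb_G(r)$, $r\ge0$.

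Let $X_{\bg}(I)$ be the background work arriving in a time interval $I$. It is independent of the tagged stream, and we consider two conditions on it.
\begin{itemize}
\item[(S)] $X_{\bg}$ is a locally finite random measure on $\mathbb{R}$ with a shift-invariant law. As $u\to\infty$, both $X_{\bg}([-u,0))/u$ and $X_{\bg}([0,u))/u$ converge almost surely (a.s.) to a constant $\rho_{\bg}$.
\item[(P)] $X_{\bg}$ is compound Poisson, with rate $\lambda_{\bg}$ and jumps distributed as $H_{\bg}$.
\end{itemize}
Condition (P) gives the model of \cite{IM}. It is a special case of (S), with $\rho_{\bg}=\lambda_{\bg}\E[H_{\bg}]$. Throughout the paper we assume (S) and the stability condition
\begin{equation}\label{eq:stab}
\rho+\rho_{\bg}<1.
\end{equation}

\subsection{Queueing Representation}

Service is FCFS. Tagged packets generated at the same instant are served in order of index, ahead of any background work arriving at that instant. The stationary waiting time of packet $n$ is the largest excess of earlier input over elapsed time \cite{Reich,Loynes}:
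\begin{equation}\label{eq:loynes}
W_n=\sup_{u\ge0}\Bigl\{X_{\bg}([\alpha_n-u,\alpha_n))+\sum_{k<n}H_k\id{\alpha_n-\alpha_k\le u}-u\Bigr\}.
\end{equation}
This is a.s.\ finite, since the expression in braces, divided by $u$, tends to $\rho+\rho_{\bg}-1<0$. Packet $n$ has delay $D_n=W_n+H_n$ and is received at time $\beta_n=\alpha_n+D_n$. By FCFS, $\beta_n$ is non-decreasing in $n$.

Given the tagged stream, shifting $X_{\bg}$ by $\alpha_1$ does not change its law. Hence the sequence $(G_n,D_n)$ is stationary. Under (P) it is also ergodic, being a shift-covariant function of the i.i.d.\ triples formed by $G_n$, $H_n$, and the background input in $[\alpha_{n-1},\alpha_n)$ as seen from $\alpha_n$.

We write $W$ and $D$ for generic copies of $W_0$ and $D_0$. Deleting all earlier tagged packets gives
\[
W^-=\sup_{u\ge0}\{X_{\bg}([-u,0))-u\},\qquad D^-=W^-+H_0 .
\]

\begin{lemma}\label{lem:w}
There is a non-increasing random function $w$ on $[0,\infty)$ such that $w$, $G_0$, $H_0$ are independent and
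\[
W_0=w(G_0).
\]
Moreover, $D_0\ge D^-$, and $D^-$ is independent of $G_0$.
\end{lemma}

\begin{proof}
For $k<0$ let $S_k=G_{k+1}+\dots+G_{-1}$, with $S_{-1}=0$. Then $\alpha_0-\alpha_k=G_0+S_k$, so \eqref{eq:loynes} reads $W_0=w(G_0)$ with
\begin{equation}\label{eq:w}
w(y)=\sup_{u\ge0}\Bigl\{X_{\bg}([-u,0))+\sum_{k<0}H_k\id{y+S_k\le u}-u\Bigr\}.
\end{equation}
This expression involves neither $G_0$ nor $H_0$, and each indicator is non-increasing in $y$. Dropping the sum gives $w(y)\ge W^-$. Finally, $D^-$ depends only on $X_{\bg}$ and $H_0$.
\end{proof}

The choice of origin matters here. Increasing $G_0$ moves the earlier tagged packets into the past, while packet $0$ and the background traffic stay in place. If we instead moved packet $0$ forward, it would meet new background arrivals, and its waiting time would not be pathwise monotone.

\subsection{Stationary Age of Information}

The AoI at time $t$ is $A(t)=t-\max\{\alpha_n:\beta_n\le t\}$, where $\max\emptyset=-\infty$. The law of the stationary AoI $A$ is defined by
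\begin{equation}\label{eq:Adef}
\Fb_A(x)=\E\Bigl[\lim_{T\to\infty}\frac1T\int_0^T\id{A(t)>x}\,\dd t\Bigr],\qquad x\ge0 .
\end{equation}
Starting the queue at time $0$ from an arbitrary finite workload does not change the limit. Indeed, two workloads driven by the same input agree once the larger has reached zero, which happens a.s.\ by \eqref{eq:stab}. The next lemma shows that under (P) the expectation in \eqref{eq:Adef} is superfluous, so that $A$ is the variable studied in \cite{IM}.

\begin{lemma}\label{lem:tail}
The limit in \eqref{eq:Adef} exists a.s., and under {\rm(P)} it is a.s.\ constant. Furthermore,
\begin{equation}\label{eq:tail}
\Fb_A(x)=\lambda\int_0^\infty\Pr(G_0>r,\ D_0>x-r)\,\dd r,\qquad x\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $t=\alpha_n-r$ with $0\le r<G_n$, so that packet $n$ is the first one generated at or after $t$. We have $A(t+x)>x$ exactly when no packet generated at or after $t$ has been received by time $t+x$. By FCFS this means $\beta_n>t+x$, that is, $D_n>x-r$. Therefore
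\[
\int_{\alpha_{n-1}+x}^{\alpha_n+x}\id{A(t)>x}\,\dd t=\int_0^\infty\id{G_n>r,\ D_n>x-r}\,\dd r=:Y_n .
\]
The sequence $(Y_n)$ is stationary and $0\le Y_n\le G_n$. By the ergodic theorem, $(Y_1+\dots+Y_N)/N$ converges a.s.\ to a variable $\bar Y$ with mean $\E[Y_0]$, which is constant under (P). Since $(\alpha_N+x)/N\to1/\lambda$ and the integrand in \eqref{eq:Adef} is bounded, the limit in \eqref{eq:Adef} exists and equals $\lambda\bar Y$. Taking expectations gives \eqref{eq:tail}.
\end{proof}

\section{Exact Formula for the AoI Transform}\label{sec:exact}

In this section we assume (P). Let $B_{\bg}$ be the busy period of the M/GI/1 queue fed by the background stream alone, and put
\[
\phi(s)=s-\lambda_{\bg}+\lambda_{\bg}f^*_{H_{\bg}}(s),\qquad
\psi(\omega)=\omega+\lambda_{\bg}-\lambda_{\bg}f^*_{B_{\bg}}(\omega).
\]
Kendall's busy-period equation (see \cite{Takacs}) states that $f^*_{B_{\bg}}(\omega)=f^*_{H_{\bg}}(\psi(\omega))$ for $\omega>0$. Hence $\phi(\psi(\omega))=\omega$. For $\operatorname{Re}s\ge0$ and $y\ge0$, let
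\[
p(s,y)=\E[e^{-sw(y)}],\qquad \pi(y)=\Pr(w(y)=0).
\]

\begin{lemma}\label{lem:takacs}
Under {\rm(P)},
\begin{equation}\label{eq:takacs}
p(s,y)-f_D^*(s)=\int_0^y\{\phi(s)p(s,u)-s\pi(u)\}\,\dd u .
\end{equation}
In particular $p(s,\cdot)$ is continuous. For $\omega>0$, its Laplace transform $\hat p(s,\omega)=\int_0^\infty e^{-\omega y}p(s,y)\,\dd y$ satisfies
\begin{equation}\label{eq:double}
(\phi(s)-\omega)\,\hat p(s,\omega)=\frac{s}{\psi(\omega)}f_D^*(\psi(\omega))-f_D^*(s).
\end{equation}
\end{lemma}

\begin{proof}
Splitting the supremum in \eqref{eq:w} at $u=y$ gives
\[
w(y)=\max\Bigl\{\sup_{0\le u\le y}\{X_{\bg}([-u,0))-u\},\ D'+X_{\bg}([-y,0))-y\Bigr\},
\]
where
\[
D'=H_{-1}+\sup_{v\ge0}\Bigl\{X_{\bg}([-y-v,-y))+\sum_{k<-1}H_k\id{S_k\le v}-v\Bigr\}.
\]
By \eqref{eq:loynes} and shift invariance, $D'$ is distributed as $D$. By (P) it is independent of the background input in $[-y,0)$. Thus $w(y)$ is distributed as the workload $Z(y)$ at time $y$ of the background-only M/GI/1 queue, started from an independent copy of $D$.

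Between jumps, $e^{-sZ(u)}$ has right derivative $s(e^{-sZ(u)}-\id{Z(u)=0})$. At Poisson rate $\lambda_{\bg}$ it is multiplied by an independent copy of $e^{-sH_{\bg}}$. Its expected increment over $[0,y]$ is therefore
\[
\int_0^y\bigl\{s\,(p(s,u)-\pi(u))+\lambda_{\bg}(f^*_{H_{\bg}}(s)-1)\,p(s,u)\bigr\}\,\dd u,
\]
which proves \eqref{eq:takacs}. Taking Laplace transforms in $y$ gives
\[
(\phi(s)-\omega)\,\hat p(s,\omega)=s\hat\pi(\omega)-f_D^*(s),
\]
where $\hat\pi$ is the transform of $\pi$. The left-hand side vanishes at $s=\psi(\omega)>0$. Hence $\hat\pi(\omega)=f_D^*(\psi(\omega))/\psi(\omega)$, and \eqref{eq:double} follows.
\end{proof}

The following is \cite[Th.~2]{IM}. We write $\mathcal{L}_\omega^{-1}$ for the continuous inverse Laplace transform in $\omega$.

\begin{theorem}\label{thm:exact}
Assume {\rm(P)} and \eqref{eq:stab}. For $\operatorname{Re}s\ge0$, $s\ne0$,
\[
f_A^*(s)=f_H^*(s)\int_0^\infty\frac{1-e^{-sy}}{s\,\E[G]}\,
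\mathcal{L}_\omega^{-1}\Bigl[\frac{1}{\phi(s)-\omega}\Bigl(\frac{s}{\psi(\omega)}f_D^*(\psi(\omega))-f_D^*(s)\Bigr)\Bigr](y)\,\dd F_G(y).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:tail}, the law of $A$ is $\lambda\E\int_0^{G_0}\id{D_0+r\in\cdot\,}\,\dd r$. Inserting $D_0=w(G_0)+H_0$ and conditioning on $G_0$, we get
\[
f_A^*(s)=\lambda\E\Bigl[\int_0^{G_0}e^{-s(D_0+r)}\,\dd r\Bigr]
=f_H^*(s)\int_0^\infty\frac{1-e^{-sy}}{s\,\E[G]}\,p(s,y)\,\dd F_G(y).
\]
By \eqref{eq:double}, $p(s,\cdot)$ is the stated inverse transform.
\end{proof}

\section{Stochastic Bounds on the AoI}\label{sec:order}

We first state the two results of this section, in which all sums have independent terms. The first contains \cite[Th.~8]{IM} as the special case (P).

\begin{theorem}\label{thm:bound}
Assume {\rm(S)} and \eqref{eq:stab}. The stationary AoI, defined by \eqref{eq:Adef}, satisfies
\[
D^-+\Gt\ \le_{\st}\ A\ \le_{\st}\ D+\Gt .
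\]
\end{theorem}

The variable $G$ is called NBUE if $\E[G-y\mid G>y]\le\E[G]$ for all $y\ge0$ with $\Fb_G(y)>0$. Since $\Fb_{\Gt}(y)=\lambda\E[\max(G-y,0)]$, this says precisely that $\Gt\le_{\st}G$. Let $W^+$ denote the stationary waiting time when $G$ is replaced by an exponential variable with the same mean. The bounds \eqref{eq:mean} below are those of \cite[Th.~9]{IM}.

\begin{theorem}\label{thm:mean}
Assume {\rm(P)} and \eqref{eq:stab}, and let $G$ be NBUE. Then $A\le_{\st}W^++H+\Gt$. Moreover, with infinite values allowed,
\begin{equation}\label{eq:mean}
\frac{\lambda_{\bg}\E[H_{\bg}^2]}{2(1-\rho_{\bg})}+\E[H]+\frac{\E[G^2]}{2\E[G]}
\le\E[A]\le
\frac{\lambda\E[H^2]+\lambda_{\bg}\E[H_{\bg}^2]}{2(1-\rho-\rho_{\bg})}+\E[H]+\frac{\E[G^2]}{2\E[G]} .
\end{equation}
\end{theorem}

\subsection{Bounds on the Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
We claim that, for $r\ge0$ and $z\in\mathbb{R}$,
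\begin{equation}\label{eq:key}
\Fb_G(r)\,\Pr(D^->z)\ \le\ \Pr(G_0>r,\ D_0>z)\ \le\ \Fb_G(r)\,\Pr(D>z).
\end{equation}
The left inequality holds because $D_0\ge D^-$ and $D^-$ is independent of $G_0$.

For the right inequality, condition on $w$ and $H_0$. The event $\{G_0>r\}$ places $G_0$ in an upper half-line. By Lemma~\ref{lem:w}, the event $\{D_0>z\}=\{w(G_0)+H_0>z\}$ places it in a lower half-line (possibly empty or the whole line). So either the two events are disjoint, or one of them always occurs. If $a$ and $b$ are their conditional probabilities, their intersection thus has conditional probability $0$ or $a+b-1$, and both are at most $ab$. As $a=\Fb_G(r)$ is constant and $\E[b]=\Pr(D>z)$, taking expectations proves \eqref{eq:key}.

Now set $z=x-r$ in \eqref{eq:key}, multiply by $\lambda$, and integrate over $r\ge0$. Since $\lambda\Fb_G$ is the density of $\Gt$, Lemma~\ref{lem:tail} turns the result into
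\[
\Pr(D^-+\Gt>x)\le\Pr(A>x)\le\Pr(D+\Gt>x).\qedhere
\]
\end{proof}

\begin{remark}
The transform displayed for $D^-$ in the statement of \cite[Th.~8]{IM} is that of $W^-$, whereas the proof there uses $W^-+H$. We have proved the bound with $W^-+H$, which implies the other reading.
\end{remark}

\subsection{Explicit Bounds on the Mean}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let $V=w(\Gt)$, with $\Gt$ independent of $w$. Since $\Gt\le_{\st}G$ and $w$ is non-increasing, $F_W\ge F_V$.

Integrate \eqref{eq:takacs} against $\lambda\,\dd F_G(y)$. Using $f_D^*=f_W^*f_H^*$, and $\lambda\E\int_0^Gg(u)\,\dd u=\E[g(\Gt)]$ for bounded $g$, we obtain
\begin{equation}\label{eq:balance}
\lambda(1-f_H^*(s))f_W^*(s)=\phi(s)f_V^*(s)-s\,\Pr(V=0).
\end{equation}
Define
\[
K(x)=\lambda\int_0^x\Fb_H(u)\,\dd u,\qquad K_{\bg}(x)=\lambda_{\bg}\int_0^x\Fb_{H_{\bg}}(u)\,\dd u .
\]
These have total masses $\rho$ and $\rho_{\bg}$, and LSTs $\lambda(1-f_H^*(s))/s$ and $1-\phi(s)/s$. Dividing \eqref{eq:balance} by $s>0$ and inverting therefore gives, on $[0,\infty)$,
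\[
F_V=\Pr(V=0)+K\star F_W+K_{\bg}\star F_V ,
\]
where $\star$ is Stieltjes convolution. Letting the argument tend to infinity shows that $\Pr(V=0)=1-\sigma$, with $\sigma=\rho+\rho_{\bg}$.

Put $L=K+K_{\bg}$. From $F_W\ge F_V$ we get $F_V\ge1-\sigma+L\star F_V$. We iterate this inequality. The remainder $L^{\star n}\star F_V$ lies between $0$ and $\sigma^n$, so
\begin{equation}\label{eq:PK}
F_W\ \ge\ F_V\ \ge\ (1-\sigma)\sum_{n=0}^\infty L^{\star n},
\end{equation}
where $L^{\star0}=1$. For exponential $G$, the variables $\Gt$ and $G$ have the same law, and every step above is an equality. The right-hand side of \eqref{eq:PK} depends on $G$ only through $\lambda$, so it equals $F_{W^+}$; this is the Pollaczek--Khinchine formula. Hence $W\le_{\st}W^+$, and Theorem~\ref{thm:bound} yields
\begin{equation}\label{eq:sandwich}
W^-+H+\Gt\ \le_{\st}\ A\ \le_{\st}\ W^++H+\Gt .
\end{equation}
The series in \eqref{eq:PK} gives
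\[
\E[W^+]=(1-\sigma)\sum_{n=1}^\infty n\sigma^{n-1}\int_0^\infty x\,\dd L(x)
=\frac{\lambda\E[H^2]+\lambda_{\bg}\E[H_{\bg}^2]}{2(1-\sigma)} ,
\]
and the case $H\equiv0$ of this formula is $\E[W^-]$. Since $\E[\Gt]=\E[G^2]/(2\E[G])$, taking means in \eqref{eq:sandwich} proves \eqref{eq:mean}.
\end{proof}

\section{Discussion and concluding remarks}\label{sec:conc}

All three theorems rest on the monotone function $w$ and the identity \eqref{eq:tail}. The Poisson assumption serves only to compute the law of $w(y)$ and to make the time average in \eqref{eq:Adef} deterministic. In particular, Theorem~\ref{thm:bound} covers stable queues whose background consists of finitely many periodic streams with independent uniform phases, a setting proposed for further study in \cite{IM}. There the time-average AoI distribution can depend on the phases, and the theorem concerns its average over them.

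Our argument does not give an explicit transform for such background traffic. Also, the proof of \eqref{eq:mean} in \cite{IM} uses the NBUE property only through the weaker condition that $G$ is smaller than an exponential variable in the convex order. We have not determined whether the stochastic upper bound in \eqref{eq:sandwich} holds under that weaker condition.

\end{document}
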